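\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\prb}{\textsc{dgs-partition}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Approximating coherent node groups with any threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed network with node features can be summarized by a sequence of $k$ groups, where each node pays for its distance to the centroid of its group and each cross edge pays a penalty that depends on its direction. For fixed centroids, Kumpulainen and Tatti proved that rounding a linear program at a random threshold gives a $k-1$ approximation in expectation.

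We give a short proof that uses no probability and shows that the same algorithm achieves this factor at \emph{every} threshold. The proof takes one small step from the fractional optimum, directly away from the rounded solution. We also shorten the proofs of the accompanying hardness result and of the $\frac{k+1}{3}$ guarantee for equal penalties.
\end{abstract}

\section{Introduction}

In citation networks and discussion threads, groups of similar nodes often come in a natural order, with most cross edges pointing the same way. Kumpulainen and Tatti~\cite{kt} search for such groups by adding penalties for forward and backward edges to the $k$-means objective. The central subproblem, \prb, is to find the best groups for given centroids. It is \textbf{NP}-hard.

Their main guarantee~\cite[Theorem~7]{kt} is a $k-1$ approximation in expectation, obtained by rounding a linear program at a uniformly random threshold. The proof introduces an intermediate integer program. It then computes, for each edge and each group, the probability that the edge enters the group as a backward edge, repeats the computation for forward edges, and bounds the resulting sums. A deterministic guarantee is obtained afterwards by trying all thresholds.

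We replace this analysis with one observation. Let $p$ be the fractional optimum and let $y$ be its rounding. Rounding never reverses the order of two numbers, so the objective is linear along the segment from $y$ to $p$, and stays linear and feasible slightly beyond $p$. If $y$ were worse than $p$, the points beyond $p$ would be better than the optimum. Hence $y$ is optimal too. The factor $k-1$ appears only because the program charges an edge for each group boundary that it crosses.

The argument needs no probabilities, no auxiliary graph, no duality and no derandomization, and it invokes no external result. Table~\ref{tab:summary} lists this proof together with two smaller, independent simplifications.

\begin{table}[ht]
\centering
\caption{Summary of the proofs. The first row is the main result.}
\label{tab:summary}
\begin{tabular}{p{3.6cm}p{5cm}p{4.8cm}}
\toprule
Result & proof in~\cite{kt} & proof here\\
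\midrule
$k-1$ approximation (Theorem~\ref{thr:main}) & edge probabilities; bound holds in expectation & one perturbation; bound holds for every threshold\\[2pt]
$\frac{k+1}{3}$ approximation (Theorem~\ref{thr:sym}) & inductive sequence of vectors, and edge probabilities & one triangle inequality\\[2pt]
\textbf{NP}-hardness (Theorem~\ref{thr:np}) & reduction with $kn$ extra vertices & same reduction, no extra vertices\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prel} defines the problem, and Section~\ref{sec:related} discusses earlier work. Hardness is treated in Section~\ref{sec:complexity}. The main proof is in Section~\ref{sec:main}, and the case of equal penalties is in Section~\ref{sec:sym}. Section~\ref{sec:conclusions} concludes.

\section{Preliminary notation and problem definition}\label{sec:prel}

Let $G=(V,E)$ be a directed graph with $n$ vertices, let $k\ge2$, and let $\lambda_f,\lambda_b\ge0$ be real penalties. Each vertex $v$ has a feature vector $a(v)$. Given centroids $\mu_1,\dots,\mu_k$, placing $v$ in group $i$ costs $c_v^i=\norm{a(v)-\mu_i}_2^2$. The approximation guarantees use only that $c_v^i\ge0$. We write $t_+=\max(t,0)$, and $e_i$ for the $i$th unit vector.

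An ordered partition $\mathcal S=S_1,\dots,S_k$ of $V$ may have empty groups. An edge $(u,v)$ with $u\in S_r$ and $v\in S_s$ is \emph{forward} if $r<s$ and \emph{backward} if $r>s$. The cost of $\mathcal S$ is
\[
q(\mathcal S)=\sum_{i=1}^k\sum_{v\in S_i}c_v^i
+\lambda_f\cdot\#\{\text{forward edges}\}
+\lambda_b\cdot\#\{\text{backward edges}\}.
\]

\begin{problem}[\prb]
For a given graph, features, centroids and penalties, minimize $q(\mathcal S)$ over the ordered partitions of $V$ into $k$ groups.
\end{problem}

We denote the minimum by $\opt$.

\section{Related work}\label{sec:related}

The problem, both algorithms, and their guarantees in expectation are due to Kumpulainen and Tatti~\cite{kt}. We keep their comparison between the true cost and the objective of the linear program~\cite[Lemma~1]{kt}, and reprove it as Eq.~\ref{eq:sandwich}. We know of no later proof of their theorem, but several older lines of work are close to it.

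\textbf{Metric labeling.}
\prb{} is a directed variant of the metric labeling problem of Kleinberg and Tardos~\cite{kleinberg}. When $\lambda_f=\lambda_b$, it is a case of uniform metric labeling, for which their different rounding gives a factor of $2$. Chekuri et al.~\cite{chekuri} use one random threshold for labels on a line, and Kumar and Dokania~\cite{kumar} analyze such rounding for general semi-metrics. These analyses bound the expected cost of each edge.

\textbf{Minimum cuts.}
Ishikawa~\cite{ishikawa} solves labeling problems whose edge costs are convex in the label difference by a minimum cut in a layered graph. Zach and H\"ane~\cite{zach} write such a cut as a linear program in cumulative variables, like the one below. Together with Eq.~\ref{eq:sandwich}, this route gives the factor $k-1$ for a cut-based algorithm. Our proof does not construct the graph, and it applies directly to the algorithm of~\cite{kt}.

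\textbf{Thresholding and perturbation.}
It is known that level sets of a minimizer of a cut-like relaxation are themselves minimizers. In image segmentation, Chan et al.~\cite{chan} showed this for almost every threshold by integrating over thresholds, and it was later extended to every threshold; see~\cite{berkels} and the account in~\cite{lellmann}. Lemma~\ref{lem:round} is a finite instance of this principle. Its proof combines two classical ideas: Lov\'asz extensions are linear on vectors with a common ordering~\cite{lovasz}, and fractional solutions can be studied by small perturbations, as for vertex packing~\cite{nt}. Our contribution is to observe that these ideas replace the whole rounding analysis of~\cite{kt} and strengthen its conclusion.

\section{Computational complexity}\label{sec:complexity}

Approximation is needed because of the following result~\cite[Theorem~2]{kt}. We use the same source problem as~\cite{kt}, but hold the terminals in place with long feature vectors instead of extra vertices.

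\begin{theorem}\label{thr:np}
Fix $k\ge3$ and rational penalties with $\Lambda=\lambda_f+\lambda_b>0$. Then \prb{} is \textbf{NP}-hard, whether or not the groups are required to be non-empty.
\end{theorem}

\begin{proof}
In the multiterminal cut problem we have an undirected graph with $m\ge1$ edges and terminals $t_1,\dots,t_k$, and seek a partition with $t_i\in S_i$ that cuts the fewest edges. This is \textbf{NP}-hard for each fixed $k\ge3$~\cite{dahlhaus}.

Replace each edge by two opposite edges. Set $\mu_i=e_i$ and $a(t_i)=\Lambda m\,e_i$, and set $a(v)=0$ for the other vertices. Since $c_v^i=\norm{a(v)}_2^2+1-2\langle a(v),e_i\rangle$,
\[
q(\mathcal S)=\text{constant}+2\Lambda m\cdot\#\{i\mid t_i\notin S_i\}+\Lambda\cdot\#\{\text{undirected edges cut}\}.
\]
The last term is at most $\Lambda m$. An optimal partition therefore has $t_i\in S_i$ for all $i$, so it has no empty group and is a minimum multiterminal cut.
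\end{proof}

\section{Rounding linear programs to find an approximately optimal partition}

\subsection{Relaxation and rounding with any threshold}\label{sec:main}

Let $P$ be the set of arrays $p=(p_v^i)$ such that
\[
0=p_v^0\le p_v^1\le\dots\le p_v^k=1\qquad\text{for all }v\in V.
\]
The $0/1$ arrays $y\in P$ encode the ordered partitions, with $y_v^i=1$ meaning $v\in S_1\cup\dots\cup S_i$. We write $q(y)$ for the cost of the encoded partition. The relaxation is to minimize, over $P$,
\begin{equation}\label{eq:lp}
F(p)=\sum_{v\in V}\sum_{i=1}^k c_v^i\,(p_v^i-p_v^{i-1})
+\sum_{(u,v)\in E}\sum_{i=1}^{k-1}\Bigl[\lambda_f\,(p_u^i-p_v^i)_+ +\lambda_b\,(p_v^i-p_u^i)_+\Bigr].
\end{equation}

This is the linear program of~\cite[Section~8.1]{kt} with its auxiliary variables eliminated. That program has assignment variables $x_v^i=p_v^i-p_v^{i-1}\ge0$, and it replaces the two positive parts by variables $\gamma_{uv}^{i+1}\ge(p_u^i-p_v^i)_+$ and $\alpha_{uv}^i\ge(p_v^i-p_u^i)_+$. Minimizing over $\gamma$ and $\alpha$ gives $F(p)$, as the terms for $i=0$ and $i=k$ vanish. Thus Algorithm~\ref{alg:round}, with $\rho$ drawn uniformly, is Algorithm~2 of~\cite{kt}.

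\begin{algorithm}[ht]
\caption{Rounding at a threshold $\rho\in(0,1]$}\label{alg:round}
$p\gets$ any minimizer of $F$ over $P$\;
$y_v^i\gets1$ if $p_v^i\ge\rho$, and $y_v^i\gets0$ otherwise, for all $v$ and $i$\;
\Return the partition encoded by $y$, that is, $S_i=\{v\mid p_v^{i-1}<\rho\le p_v^i\}$\;
\end{algorithm}

\begin{theorem}\label{thr:main}
For every $\rho\in(0,1]$, Algorithm~\ref{alg:round} returns a partition of cost at most $(k-1)\opt$. In particular, a uniformly random $\rho$ gives a $k-1$ approximation for \prb{} in expectation.
\end{theorem}

The theorem rests on the fact that rounding does not increase $F$.

\begin{lemma}\label{lem:round}
The arrays $p$ and $y$ of Algorithm~\ref{alg:round} satisfy $F(y)\le F(p)$.
\end{lemma}

\begin{proof}
Say that an array $w$ \emph{agrees} with $p$ if $p_u^i\le p_v^j$ always implies $w_u^i\le w_v^j$. Rounding is monotone, so $y$ agrees with $p$. So does
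\[
z=p+\epsilon\,(p-y)
\]
for small $\epsilon>0$, since equal entries of $p$ stay equal and the finitely many strict inequalities survive. Entries equal to $0$ or $1$ do not move, so $z\in P$.

On the arrays that agree with $p$, no difference inside a positive part in Eq.~\ref{eq:lp} takes both signs, so $F$ coincides there with one linear function. By the optimality of $p$,
\[
F(p)\le F(z)=F(p)+\epsilon\,\bigl(F(p)-F(y)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
On a partition, $F$ and $q$ charge the same vertex costs. For a cross edge between $S_r$ and $S_s$, the penalty that $q$ charges once is charged by $F$ exactly $|r-s|$ times, and $1\le|r-s|\le k-1$. All costs are non-negative, so
\begin{equation}\label{eq:sandwich}
q\le F\le(k-1)\,q\qquad\text{on partitions}.
\end{equation}
If $y^*$ encodes an optimal partition, then
\[
q(y)\le F(y)\le F(p)\le F(y^*)\le(k-1)\opt.\qedhere
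\]
\end{proof}

The deterministic guarantee of~\cite[Corollary~1]{kt} now needs no search over thresholds.

\begin{corollary}
Given an optimal solution of the linear program, placing each $v$ in the last group $i$ with $x_v^i>0$ gives a $k-1$ approximation in $\mathcal O(kn)$ additional time.
\end{corollary}

\begin{proof}
This is the output for $\rho=1$.
\end{proof}

\subsection{The case when $\lambda_f=\lambda_b$}\label{sec:sym}

For equal penalties $\lambda_f=\lambda_b=\lambda$, Algorithm~3 of~\cite{kt} first minimizes
\begin{equation}\label{eq:sym}
\sum_{v\in V}\sum_{i=1}^k c_v^i x_v^i+\lambda\sum_{(u,v)\in E}\tfrac12\norm{x_u-x_v}_1
\end{equation}
over probability vectors $x_v\in\mathbb R^k$. It then draws a permutation $\sigma$ of the groups and a threshold $\rho\in(0,1]$, uniformly and independently. With $p_v^i=\sum_{j\le i}x_v^{\sigma(j)}$, it places $v$ in $S_{\sigma(i)}$ when $p_v^{i-1}<\rho\le p_v^i$.

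\begin{theorem}[{\cite[Theorem~8]{kt}}]\label{thr:sym}
The expected cost of this partition is at most $\frac{k+1}{3}\opt$.
\end{theorem}

\begin{proof}
Two vertices $u$ and $v$ are separated only if $\rho$ falls between $p_u^i$ and $p_v^i$ for some $i$. This has probability at most $N(x_u-x_v)$, where $N$ is the norm
\[
N(w)=\operatorname E_\sigma\sum_{i=1}^k\Bigl|\sum_{j\le i}w^{\sigma(j)}\Bigr|.
\]
For $r\ne s$, the value $N(e_r-e_s)$ is the mean distance between two distinct random positions, namely $\binom k2^{-1}\sum_{t=1}^{k-1}t(k-t)=\frac{k+1}{3}$.

Let $w=x_u-x_v$ and $\Delta=\frac12\norm w_1$. The entries of $w$ sum to zero, so its positive and negative parts both have total $\Delta$. If $\Delta>0$, then
\[
w=\sum_{r\ne s}\frac{(w^r)_+\,(-w^s)_+}{\Delta}\,(e_r-e_s),
\]
with non-negative coefficients that sum to $\Delta$. The triangle inequality gives $N(w)\le\frac{k+1}{3}\Delta$, which also holds when $\Delta=0$.

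Each $v$ lands in $S_i$ with probability $x_v^i$, and $\frac{k+1}{3}\ge1$. Hence the expected cost is at most $\frac{k+1}{3}$ times the minimum of Eq.~\ref{eq:sym}. That minimum is at most $\opt$, because Eq.~\ref{eq:sym} equals $q$ on partitions.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

We proved the $k-1$ guarantee for \prb{} with a single perturbation of the fractional optimum, and obtained it for every threshold. The proof also shows what the algorithm computes: an exact optimum of the problem in which each edge pays once per boundary crossed. Different thresholds give the same value of $F$, although they may give different values of $q$, so trying several can still help in practice.

The whole factor $k-1$ thus comes from replacing $q$ by $F$. A natural next step is to look for a relaxation that does not overcharge long edges, perhaps by using the Euclidean structure of the vertex costs, which neither guarantee exploits.

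\end{document}
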